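# Score Distillation via Inversion Can Expand Its Target: A Tight $d^2$ Bound for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramanan and Rajagopalan (2026) proved that ideal Score Distillation via Inversion (SDI) shrinks an isotropic Gaussian target, and argued that it shrinks general targets too. We determine how far this result extends, in their setting of exact scores and an identity forward model, for updates of any step size in $(0,1]$. SDI does shrink strongly log-concave targets of condition number below two. However, in every large dimension $d$ we construct a symmetric, strongly log-concave target whose total variance SDI eventually multiplies by $\Omega(d^2)$. This happens for every weighting of the noise levels, whether the particles start from a standard Gaussian or from the target itself. We prove a matching $O(d^2)$ bound for all log-concave targets and light-tailed initializations. For targets that only decrease along rays, the factor can be $e^{\Omega(d)}$. Replacing the posterior mean by $k$ Euler steps of the reverse probability-flow ODE, as in their dual-bridge method, still allows a factor $\Omega(d^2/k^4)$ on log-concave targets whenever $k$ is below a small multiple of $\sqrt d$. That method therefore needs $\Omega(\sqrt d)$ Euler steps per solve to keep the variance within a constant factor.

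## 1 Introduction

Score distillation turns a pretrained diffusion model into an update rule for parameters. Its main variants are Score Distillation Sampling (SDS; Poole et al., 2022), Variational Score Distillation (Wang et al., 2023), and SDI (Lukoianov et al., 2024). When such a rule is applied to an ensemble of particles, one can ask how the long-run law of the ensemble compares with the data distribution $p$.

Ramanan and Rajagopalan (2026) study this question for the identity forward model. Their ideal version of SDI moves a particle by

$$
\frac{dx}{d\tau}=\mathbb E_t\big[D_t\big(\Phi^{q}_{0\to t}(x)\big)\big]-x. \tag{1}
$$

Here $\Phi^q$ is the forward probability flow of the current particle law $q$, and $D_t$ is the posterior mean under $p$ at noise level $t$. Their Proposition 2 shows that, for an isotropic Gaussian target and initialization, the limit has smaller variance than $p$. Their Section 3.2 draws the same conclusion for general targets from the law of total covariance. To remove the bias, they note that $D_t$ is one Euler step of the reverse flow and replace it by a full reverse solve. This gives the dual-bridge method (DB), from which they derive Probability-Flow Distillation (PFD).

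The law of total covariance controls only the first update from $q=p$. In this work, we show that the long-run behavior can be the opposite. Write $\operatorname{Var}$ for the trace of the covariance. For SDI started at $\mathcal N(0,I_d)$ and run with any step size in $(0,1]$, we obtain the following.

| Targets | Worst long-run value of $\operatorname{Var}(q)/\operatorname{Var}(p)$ | Result |
|---|---|---|
| $\alpha I\preceq-\nabla^2\log p\preceq\beta I$ | at most $\beta/(2\alpha)$ | Proposition 1 |
| log-concave | $\Theta(d^2)$ | Theorems 2 and 3 |
| symmetric, decreasing along rays | at least $e^{\Omega(d)}$ | Theorem 2 |

The lower bounds extend to DB with too few Euler steps, however the steps are placed. They are asymptotic in $d$, and we have not optimized their constants.

The mechanism is related to two lines of earlier work. Hyvärinen (2025) showed that a sampler which repeatedly adds noise should take only half of the posterior-mean step. Beyler and Bach (2025) compared the one-step errors of half and full denoising. We study what the error of full denoising accumulates to. In convex geometry, it is known that reweighting an isotropic log-concave law toward its center can increase a directional variance. Kook and Vempala (2025) studied this for Gaussian weights, and Gao, Ji and Liu (2026) found the sharp order $d^{2/5}$. Those results concern an explicit density. Here the law is produced by a nonlinear iteration, and its total variance grows.

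## 2 Preliminaries

### 2.1 Probability-flow paths

We use the schedule $\sigma_t=t$ on $[0,1]$. For a law $q$ with finite second moment, put $q_t=q*\mathcal N(0,t^2I)$. Throughout, $\epsilon$ is an independent standard Gaussian vector. The probability-flow ODE (Song et al., 2021) is

$$
\dot X_t=-t\nabla\log q_t(X_t).
$$

Its velocity is smooth for $t>0$ and has mean square at most $d$ under $q_t$. Draw $X_1\sim q_1$ and solve backward. A solution of the continuity equation with locally Lipschitz, integrable velocity is transported by its characteristics (Ambrosio et al., 2008, Proposition 8.1.8). Hence the path exists almost surely on $(0,1]$, and $X_t\sim q_t$. Its expected length is at most $\sqrt d$, so it has a limit $X_0\sim q$.

We call $(X_t)$ the *path of $q$*. Whenever the forward flow from time zero is well defined, $X_t=\Phi^q_{0\to t}(X_0)$.

### 2.2 Euler solves and the particle update

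Let $D_\sigma(Y)=\mathbb E[z\mid z+\sigma\epsilon=Y]$, where $z\sim p$. For each $t$, choose a grid $t=\sigma_0>\dots>\sigma_m=0$ with $m\le k$, measurably in $t$. The Euler solve of the reverse flow of $p$ is $R_t(Y_0)=Y_m$, where

$$
Y_{j+1}=\frac{\sigma_{j+1}}{\sigma_j}Y_j+\Big(1-\frac{\sigma_{j+1}}{\sigma_j}\Big)D_{\sigma_j}(Y_j). \tag{2}
$$

Fix a probability measure $\mu$ on $(0,1]$, which weights the noise levels, and a step size $h\in(0,1]$. With $(X_t)$ the path of $q^i$, the next particle law is

$$
q^{i+1}=\operatorname{Law}\Big((1-h)X_0+h\int R_t(X_t)\,\mu(dt)\Big). \tag{3}
$$

For $k=1$ we have $R_t=D_t$, and (3) is a step of size $h$ for (1) with $t\sim\mu$. We call this SDI. For general $k$, (3) is DB with at most $k$ Euler steps per reverse solve. We work with (3) because it needs no regularity of $q^i$. None of our bounds depends on $h$.

For all targets and solvers used below, $|R_t(Y)|\le|Y|+\text{const}$ uniformly in $t$, by (8) or (15). Thus second moments stay finite and the iteration is well defined.

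**Lemma 1.** *Let $\varphi\ge0$ be convex, with $\mathbb E_{q^0}\varphi<\infty$. Suppose there are $M$ and measurable $a_t\in(0,1]$ such that, for all $x$ and $t$,*

$$
\mathbb E\,\varphi(R_t(x+t\epsilon))\le(1-a_t)\varphi(x)+a_tM.
$$

*Then $\limsup_i\mathbb E_{q^i}\varphi\le M$.*

*Proof.* Apply Jensen's inequality to (3) and use $X_t\sim q^i_t$. This gives

$$
\mathbb E_{q^{i+1}}\varphi-M\le\Big(1-h\int a_t\,d\mu\Big)\big(\mathbb E_{q^i}\varphi-M\big).\qquad\blacksquare
$$

### 2.3 Log-concave distributions

A density $e^{-V}$ on $\mathbb R^d$ is log-concave if $V$ is convex. It is $\alpha$-strongly log-concave if $V-\alpha|x|^2/2$ is convex, with $\alpha>0$. We use five standard facts.

- **(F1)** An $\alpha$-strongly log-concave law has covariance at most $I/\alpha$ (Brascamp and Lieb, 1976).
- **(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F3)** A real log-concave variable $\xi$ with $\mathbb E\xi^2\le1$ satisfies $\mathbb P(|\xi|>a)\le e^{1-a}$ (Lovász and Vempala, 2007). Consequently $\mathbb Ee^{|\xi|/2}\le1+e<4$.
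- **(F4)** A log-concave density $p$ with mean $\bar x$ satisfies $\sup p\le e^dp(\bar x)$ (Fradelizi, 1997).
- **(F5)** If $p$ is log-concave and $x\sim p$, then $\log p(x)$ has variance at most $d$ (Nguyen and, independently, Wang; see Fradelizi et al., 2016).

We also use Gaussian concentration. If $f$ is 1-Lipschitz, then $f(\epsilon)$ has variance at most one, and it exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.

## 3 Analysis of SDI

### 3.1 SDI contracts well-conditioned targets

Noise at level $t$ adds $dt^2$ to the variance. For an $\alpha$-strongly log-concave target, denoising then shrinks distances by a factor of at least $1+\alpha t^2$. Balancing the two effects extends the Gaussian result of Ramanan and Rajagopalan and identifies its sharp constant.

**Proposition 1.** *Let $p=e^{-V}$ be $\alpha$-strongly log-concave. For all $\mu$, $h$, and $q^0$ with finite second moment, SDI satisfies*

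$$
\limsup_i\operatorname{Var}(q^i)\le\frac d{2\alpha}.
$$

*If also $V\in C^2$ and $\nabla^2V\preceq\beta I$, the right side is at most $\frac{\beta}{2\alpha}\operatorname{Var}(p)$. The constant $\frac12$ cannot be improved, even for isotropic Gaussians.*

### 3.2 SDI can expand a log-concave target

Contraction in some coordinates can release a constraint on others. Write $x=(u,y)\in\mathbb R^2\times\mathbb R^n$, where $d=n+2$. Consider

$$
p(u,y)\propto\exp\Big(-\frac{|u|^2}{2L^2}-\frac{|y|^2}2-W(u,y)\Big),\qquad L=Kd, \tag{4}
$$

with the convex wall

$$
W=g\Big(|y|+\frac{g|u|}{3L}-\sqrt n+2g\Big)_+,\qquad K=\frac{g^2}3. \tag{5}
$$

Without the wall, $|y|$ would concentrate near $\sqrt n$. The target therefore presses against the wall, where increasing $|u|$ is costly, and this confines $u$ to scale $L/K$. SDI shrinks $|y|$ by a constant fraction. If $g$ is a small multiple of $\sqrt n$, the particles leave the wall. They then see almost only the Gaussian factor, and $u$ spreads to scale $L$.

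If convexity is not required, the confinement can be much stronger:

$$
W=\frac{K|u|}L\min\big\{1,(|y|-\sqrt n+3g)_+\big\},\qquad K=e^{g^2/4}. \tag{6}
$$

Both targets have positive, continuous, origin-symmetric densities that decrease along every ray from the origin. The first is strongly log-concave. We state the result for all $k$, so SDI is the case $k=1$.

**Theorem 2.** *Suppose $g:=\sqrt{d-2}/(800k)\ge4$. Let $p$ be given by (4) with the wall (5) or (6), and let $q^0$ be $\mathcal N(0,I_d)$ or $p$. For all $\mu$, $h$, and grids with at most $k$ steps, the iteration (3) satisfies*

$$
\liminf_i\frac{\operatorname{Var}(q^i)}{\operatorname{Var}(p)}\ge\frac{K^2}{20000}=
\begin{cases}
g^4/180000&\text{for the log-concave target (5)},\\[2pt]
e^{g^2/2}/20000&\text{for the target (6)}.
\end{cases}
$$

Lemma 1 gives only upper bounds, so the proof needs a further property of the probability flow. The iterates are rotationally symmetric in $u$, which forces the $u$-components of all terms in (3) onto a common ray. Their lengths then average exactly, and Jensen's inequality gives *lower* bounds for concave functions of $|u|$. The argument does not assume that the iteration converges.

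### 3.3 The expansion is at most quadratic

A log-concave density decays exponentially beyond order $d$ standard deviations from its mean. Kannan, Lovász and Simonovits (1995) proved the corresponding radius bound for convex bodies. We show that beyond this distance, the inward pull of the posterior mean outweighs the added noise at every noise level.

**Theorem 3.** *Let $p$ be a log-concave density on $\mathbb R^d$ with mean $\bar x$. Suppose $\mathbb E_{q^0}e^{a|x|}<\infty$ for all $a>0$. For all $\mu$ and $h$, SDI satisfies*

$$
\limsup_i\mathbb E_{q^i}|x-\bar x|^2\le5000\,d^2\,\|\operatorname{Cov}(p)\|_{\mathrm{op}}.
$$

*In particular, $\limsup_i\operatorname{Var}(q^i)\le5000\,d^2\operatorname{Var}(p)$.*

By Theorems 2 and 3, the worst long-run variance ratio of SDI over log-concave targets, from a standard Gaussian start, is $\Theta(d^2)$. No choice of noise weighting or step size changes this order.

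## 4 The Dual Bridge with Finitely Many Steps

With an exact reverse solve, $p$ is a fixed point of DB. In practice the solve is discretized, and the funnel and mixture experiments of Ramanan and Rajagopalan use seven Euler steps. Theorem 2 shows that no fixed number suffices in all dimensions.

**Corollary 4.** *Let $d\ge3$ and $A\ge1$. Suppose that for every log-concave $p$ on $\mathbb R^d$ there are $\mu$, $h$, and grids with at most $k$ steps for which (3), started at $\mathcal N(0,I_d)$, satisfies $\liminf_i\operatorname{Var}(q^i)\le A\operatorname{Var}(p)$. Then*

$$
k\ge\frac{\sqrt{d-2}}{17000\,A^{1/4}}.
$$

Indeed, either $g<4$, or Theorem 2 gives $g^4\le180000A$. In both cases $g\le21A^{1/4}$.

**Comparison with PFD.** PFD integrates a difference of scores that vanishes when $q=p$, so every quadrature keeps the target fixed. DB relies on cancellation between a forward and a reverse solve. Theorem 2 shows that an Euler error in this cancellation can carry the particles far from the target, even when they start there.

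**Comparison with tempering.** A formal expansion suggests that the dependence on $k$ is the natural one. For small $t$ and a uniform grid,

$$
R_t(X_t)-X_0\approx\frac{t^2}2\Big(\big(1+\tfrac1k\big)\nabla\log p-\nabla\log q\Big)(X_0).
$$

The right side vanishes at $q\propto p^{1+1/k}$. We do not prove that the iteration approaches this law, and no proof uses the expansion. For the tempered law itself we have the following bound.

**Proposition 5.** *If $p$ is log-concave, $\lambda\ge0$, and $q\propto p^{1+\lambda}$, then*

$$
\operatorname{Cov}(q)\preceq50(1+d\lambda^2)^2\operatorname{Cov}(p).
$$

At $\lambda=1/k$ the factor is $O(1+d^2/k^4)$, the order attained in Theorem 2.

## 5 Conclusion

The contraction that Ramanan and Rajagopalan proved for isotropic Gaussians extends to well-conditioned log-concave targets, but fails for log-concave targets in general. On that class, ideal SDI can multiply the variance by order $d^2$, and by no more from light-tailed initializations. Their dual bridge needs $\Omega(\sqrt d)$ Euler steps to limit this effect to a constant factor. We have not shown that $O(\sqrt d)$ steps suffice. Our results also do not cover higher-order solvers, or implementations of SDI that invert with a fixed pretrained score.

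## A Proof of Proposition 1

The Jacobian of $D_t$ is $t^{-2}$ times the posterior covariance, and the posterior is $(\alpha+t^{-2})$-strongly log-concave. By (F1), $D_t$ is $(1+\alpha t^2)^{-1}$-Lipschitz.

Put $v_i=\operatorname{Var}(q^i)$. Since $\operatorname{Var}(Z)=\frac12\mathbb E|Z-Z'|^2$ for an independent copy $Z'$,

$$
\operatorname{Var}(D_t(X_t))\le\frac{v_i+dt^2}{(1+\alpha t^2)^2}\le\frac d{2\alpha}+\frac{v_i-d/(2\alpha)}{(1+\alpha t^2)^2}.
$$

The second inequality uses $1+2\alpha t^2\le(1+\alpha t^2)^2$. Variance is a convex function of the random vector, so (3) gives

$$
v_{i+1}-\frac d{2\alpha}\le\Big(1-h+h\int\frac{\mu(dt)}{(1+\alpha t^2)^2}\Big)\Big(v_i-\frac d{2\alpha}\Big).
$$

The first factor on the right lies in $(0,1)$, which proves the first claim.

If $\nabla^2V\preceq\beta I$, integration by parts gives $\mathbb E_p\langle\nabla V,x-\bar x\rangle=d$ and $\mathbb E_p|\nabla V|^2=\mathbb E_p\Delta V\le\beta d$. By Cauchy–Schwarz, $\operatorname{Var}(p)\ge d/\beta$.

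For sharpness, take $p=\mathcal N(0,\rho^2I)$ and $q^i=\mathcal N(0,\nu^2I)$. As in Proposition 2 of Ramanan and Rajagopalan, the update multiplies each particle by $1-h+hB(\nu)$, where

$$
B(\nu)=\int\frac{\sqrt{1+t^2/\nu^2}}{1+t^2/\rho^2}\,\mu(dt).
$$

The function $B$ decreases from $\infty$ to a limit below one. The solution $\nu_*$ of $B(\nu_*)=1$ therefore gives a stationary law. For fixed $c>0$, as $\rho\to\infty$,

$$
B(\sqrt c\,\rho)=1+\Big(\frac1{2c}-1\Big)\rho^{-2}\int t^2\,d\mu+O(\rho^{-4}).
$$

Hence $\nu_*^2/\rho^2\to\frac12$. ∎

## B Proof of Theorem 2

Write $Y_u$ and $Y_y$ for the two blocks of a vector $Y$. Let $\gamma$ be the Gaussian obtained from (4) by setting $W=0$. Put

$$
\delta=\frac1{4k},\qquad \mathcal C=\{|u|\le3L,\ |y|\le\sqrt n-3g\}.
$$

Then $\delta\sqrt n=200g$, $1\le K\le e^{g^2/4}$, and $L\ge d>\max\{g,10^7\}$.

Both walls have the following properties.

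- $W\ge0$ is a locally Lipschitz function of $(|u|,|y|)$, nondecreasing in each argument, whose gradient grows at most linearly.
- $W=0$ on $\mathcal C$.
- $|\nabla_uW|\le K/L$ almost everywhere.

Both initial laws are invariant under the action of $O(2)$ on $u$, have finite second moment, and satisfy $\mathbb Ee^{|y|^2/16}<\infty$. Steps 1–4 use only these properties.

### Step 1: The denoiser

Fix $\sigma\in(0,1]$ and $Y$. Let $z$ follow the posterior under $p$, and write $D=D_\sigma(Y)$. Integration by parts in the posterior gives

$$
Y_u=\Big(1+\frac{\sigma^2}{L^2}\Big)D_u+\sigma^2\,\mathbb E\nabla_uW(z),\qquad
Y_y=(1+\sigma^2)D_y+\sigma^2\,\mathbb E\nabla_yW(z). \tag{7}
$$

Conditionally on $|z_u|$ and $|z_y|$, the direction $\omega=z_u/|z_u|$ has density proportional to $\exp(|z_u|\langle\omega,Y_u\rangle/\sigma^2)$ on the circle. Its mean is a nonnegative multiple of $Y_u$.

Both $z_u$ and $\nabla_uW(z)$ equal $\omega$ times a nonnegative function of the two norms. So $D_u$ and $\mathbb E\nabla_uW$ are nonnegative multiples of $Y_u$. The same argument applies to the $y$-block.

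Let $P_\sigma(Y)$ be the posterior probability of $\mathcal C^c$ under the prior $\gamma$. Since $e^{-W}\le1$, with equality on $\mathcal C$, the posterior probability of $\mathcal C^c$ under $p$ is at most $P_\sigma(Y)$. Taking lengths in (7) gives

$$
|D_y|\le\frac{|Y_y|}{1+\sigma^2},\qquad
0\le|Y_u|-|D_u|\le\sigma^2\Big(\frac{|Y_u|}{L^2}+\frac KLP_\sigma(Y)\Big). \tag{8}
$$

In particular, each step of (2) multiplies each block by a number in $[0,1]$.

### Step 2: The $y$-block contracts

Along (2), set $S_j=|Y_{j,y}|^2/(1+\sigma_j^2)$. By (8),

$$
|Y_{j+1,y}|\le\frac{1+\sigma_j\sigma_{j+1}}{1+\sigma_j^2}\,|Y_{j,y}|.
$$

Using $(1+a^2)(1+b^2)=(1+ab)^2+(a-b)^2$ and $\sigma_j\le1$, we obtain

$$
S_{j+1}\le\frac{S_j}{1+(\sigma_j-\sigma_{j+1})^2/4}. \tag{9}
$$

The squared increments sum to at least $t^2/k$, so $S_m\le S_0/(1+\delta t^2)$. Therefore

$$
|R_t(Y)_y|^2\le\frac{|Y_y|^2}{c_t},\qquad c_t=1+(1+\delta)t^2.
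$$

Define

$$
\theta=\frac\delta4,\qquad \varphi(x)=e^{\theta|y|^2},\qquad b_t=c_t-2\theta t^2=1+\Big(1+\frac\delta2\Big)t^2,\qquad M=e^{\theta n/(1+\delta/2)}.
$$

A Gaussian integral and the weighted arithmetic–geometric mean inequality give

$$
\begin{aligned}
\mathbb E\,\varphi(R_t(x+t\epsilon))
&\le(c_t/b_t)^{n/2}e^{\theta|y|^2/b_t}\le e^{\theta(|y|^2+nt^2)/b_t}\\
&=\varphi(x)^{1/b_t}M^{1-1/b_t}\le\frac{\varphi(x)}{b_t}+\Big(1-\frac1{b_t}\Big)M.
\end{aligned}
$$

Since $\theta\le1/16$, Lemma 1 applies. Since $\delta\le\frac14$, it yields $\limsup_i\mathbb E_{q^i}\varphi\le M\le e^{\theta n(1-4\delta/9)}$. By Markov's inequality,

$$
\limsup_i\,q^i\big(|y|^2>n(1-2\delta/9)\big)\le e^{-n\delta^2/18}<e^{-g^2/2}. \tag{10}
$$

From now on, $i$ is large enough that the probability in (10) is at most $e^{-g^2/2}$.

### Step 3: The reverse solve rarely sees the wall

Start (2) at $Y_0\sim q^i_t$. We claim that for every $t$ and every $j<m$,

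$$
\mathbb E\big[\mathbf 1\{|Y_{0,u}|\le2L\}\,P_{\sigma_j}(Y_j)\big]\le4e^{-g^2/2}. \tag{11}
$$

Only the law of $Y_0$ matters, so write $Y_0=x+t\epsilon$ with $x=(u,y)\sim q^i$. Draw $z$ from the Gaussian posterior given $Y_j$ at level $\sigma_j$. The left side of (11) is the probability that $|Y_{0,u}|\le2L$ and $z\notin\mathcal C$.

Each of the following four conclusions fails with probability at most $e^{-g^2/2}$ when the preceding ones hold.

1. $|y|^2\le n(1-2\delta/9)$. This is (10).

2. $\sqrt{S_0}\le\sqrt n-10g$. Indeed, $\sqrt{S_0}$ is 1-Lipschitz in $\epsilon$, and
$$
\mathbb E[S_0\mid x]=\frac{|y|^2+nt^2}{1+t^2}\le n(1-\delta/9)\le(\sqrt n-11g)^2.
$$

3. $|z_y|\le\sqrt n-3g$. Given $Y_j$, the vector $z_y$ is Gaussian with mean $Y_{j,y}/(1+\sigma_j^2)$ and covariance $vI$, where $v=\sigma_j^2/(1+\sigma_j^2)\le\frac12$. We have $S_j\le S_0$ by (9), and $17g\le\sqrt n$. Hence
$$
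\mathbb E[|z_y|^2\mid Y_j]=(1-v)S_j+vn\le\frac{(\sqrt n-10g)^2+n}2\le(\sqrt n-4g)^2,
$$
and Gaussian concentration applies.

4. If $|Y_{0,u}|\le2L$, then $|z_u|\le3L$. In this case $z_u$ is a planar Gaussian with mean of length at most $2L$ and covariance at most $I$. The failure probability is at most $e^{-L^2/2}$.

A union bound proves (11).

### Step 4: The $u$-block spreads

Suppose $q^i$ is $O(2)$-invariant. Its probability-flow field and the maps $R_t$ commute with this action. The law of its path is then invariant, and so is $q^{i+1}$. By induction, all iterates are invariant.

Solutions of the ODE are unique for $t>0$, so the fixed set of each symmetry is preserved in both time directions. Reflection in a line through $0$ and $X_{1,u}$ shows that $X_{t,u}$ stays on that line. The symmetry $u\mapsto-u$ shows that it cannot cross zero. Together with Step 1, this places $X_{0,u}$ and all the vectors $R_t(X_t)_u$ on one closed ray.

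Define

$$
\psi(r)=1-(1-r/L)_+^2,\qquad\Psi(u)=\psi(|u|),\qquad f_i=\mathbb E_{q^i}\Psi(u).
$$

On $[0,\infty)$, the function $\psi$ is concave, nondecreasing, and $2/L$-Lipschitz. Lengths add along a ray, so (3) and concavity give

$$
f_{i+1}\ge(1-h)f_i+h\int\mathbb E\,\Psi(R_t(X_t)_u)\,\mu(dt). \tag{12}
$$

*Gain from the forward flow.* Put $s=|u|/L$. The gradient of $\Psi$ is bounded and is continuous away from the origin, so its distributional Laplacian on $\mathbb R^2$ has no singular part. Explicitly,

$$
L^2\Delta\Psi=(2/s-4)\,\mathbf 1\{s<1\}.
$$

We have $\Psi\ge s$ for $s<1$ and $\Psi=1$ otherwise. Also $1/a\ge14-49a$ for $a>0$. Hence, almost everywhere,

$$
L^2\Delta\Psi\ge2/\Psi-4\ge24-98\Psi.
$$

For $\sigma\le1$, the Lipschitz bound gives $\mathbb E\Psi(u+\sigma\epsilon_u)\le\Psi(u)+2\sqrt2/L\le\Psi(u)+1/49$. The heat equation therefore gives

$$
\frac d{d\sigma}\mathbb E\Psi(u+\sigma\epsilon_u)=\sigma\,\mathbb E\Delta\Psi(u+\sigma\epsilon_u)\ge\frac\sigma{L^2}\big(22-98\Psi(u)\big).
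$$

Integrating over $\sigma\in[0,t]$ and averaging over $q^i$,

$$
\mathbb E\,\Psi(X_{t,u})\ge f_i+\frac{t^2}{L^2}(11-49f_i). \tag{13}
$$

*Loss from the reverse solve.* Put $r=|X_{t,u}|$, $r'=|R_t(X_t)_u|$, and $w_j=\sigma_j(\sigma_j-\sigma_{j+1})$. Then $\sum_jw_j\le t^2$. By (2) and (8),

$$
0\le r-r'\le\frac{t^2r}{L^2}+\frac KL\sum_jw_jP_{\sigma_j}(Y_j).
$$

If $r>2L$, this gives $r'\ge L$, so $\psi(r')=\psi(r)=1$. On the event $r\le2L$, use the Lipschitz bound and (11). Altogether,

$$
\mathbb E[\psi(r)-\psi(r')]\le\frac{t^2}{L^2}\big(4+8Ke^{-g^2/2}\big)\le\frac{5t^2}{L^2}, \tag{14}
$$

because $8Ke^{-g^2/2}\le8e^{-4}<1$.

Combining (12)–(14), for all large $i$,

$$
f_{i+1}\ge f_i+\frac{h\int t^2\,d\mu}{L^2}\,(6-49f_i).
$$

Since $L^2>49$, this implies $\liminf_if_i\ge6/49$. Now $\Psi(u)\le2|u|/L$, and $\mathbb E_{q^i}u=0$ by symmetry. Thus

$$
\liminf_i\operatorname{Var}(q^i)\ge\liminf_i\big(\mathbb E_{q^i}|u|\big)^2\ge\Big(\frac{3L}{49}\Big)^2\ge\frac{K^2d^2}{267}.
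$$

### Step 5: The target is narrow

Under $p$, the conditional density of $y$ given $u$ is the standard Gaussian density times a nonincreasing function of $|y|$. Hence $\mathbb E_p|y|^2\le n$. We show for both walls that $s=|u|/L$ satisfies $\mathbb E_ps^2\le72/K^2$.

*The wall (5).* Put $r_*=\sqrt n-2g$. The density of $s$ is proportional to $se^{-s^2/2}F(gs/3)$, where

$$
F(a)=\int_0^\infty r^{n-1}e^{-r^2/2-g(r+a-r_*)_+}\,dr.
$$

By (F2), $F$ is log-concave. Let $\pi$ be the probability density proportional to the integrand at $a=0$. Then $(\log F)'(0)=-g\int_{r_*}^\infty\pi$. For all $r>0$,

$$
\frac{n-1}r-r\ge2\big(\sqrt{n-1}-r\big)\ge2(r_*+g-r).
$$

So $(\log\pi)'\ge2g$ on $(0,r_*)$, and $(\log\pi)'\ge0$ on $(r_*,r_*+g/2)$. The second bound gives $\pi(r_*)\le2/g$. The first then gives

$$
\int_0^{r_*}\pi\le\frac{\pi(r_*)}{2g}\le\frac1{g^2}\le\frac12.
$$

By log-concavity, $(\log F)'\le-g/2$ on $[0,\infty)$. The density of $s$ is therefore $se^{-Ks/2}$ times a nonincreasing function. It is stochastically dominated by the Gamma law with shape 2 and rate $K/2$, so $\mathbb E_ps^2\le24/K^2$.

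*The wall (6).* Under $\gamma$, the variable $s$ is independent of $y$, has density $se^{-s^2/2}$, and has second moment 2. Since $|y|$ has variance at most one, $\mathbb E_\gamma|y|\ge\sqrt n-1$. Hence

$$
\gamma\big(|y|<\sqrt n-3g+1\big)\le e^{-(3g-2)^2/2}\le K^{-4}.
$$

Outside this event $W=Ks$, and $W\le Ks$ everywhere. It follows that

$$
\mathbb E_\gamma[s^2e^{-W}]\le\int_0^\infty s^3e^{-Ks}\,ds+\frac2{K^4}=\frac8{K^4},\qquad
\mathbb E_\gamma e^{-W}\ge\int_0^{1/K}se^{-3/2}\,ds\ge\frac1{9K^2}.
$$

Dividing gives $\mathbb E_ps^2\le72/K^2$.

In both cases $\operatorname{Var}(p)\le72L^2/K^2+n\le73d^2$. Since $267\cdot73<20000$, Step 4 completes the proof. ∎

## C Proof of Theorem 3

Translate and rescale so that $p=e^{-V}$ has mean zero and $\|\operatorname{Cov}(p)\|_{\mathrm{op}}=1$. This also rescales the noise levels, so we prove every estimate for all $t>0$. Lemma 1 is unaffected. We allow $V$ to take the value $+\infty$.

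**Lemma 2.** *For every $t>0$ and $Y$, the point $D=D_t(Y)$ satisfies*

$$
\langle Y-D,D\rangle\ge t^2\big(|D|/2-7d\big). \tag{15}
$$

*Proof.* We first bound the growth of $V$. Let $V_*=\inf V$. Fix $z\ne0$ with $V(z)<\infty$, and put $\omega=z/|z|$. Log-concavity gives

$$
p\Big(\frac{x+z}2\Big)\ge\sqrt{p(x)p(z)}\ge p(x)\,e^{-(V(z)-V_*)/2}.
$$

Apply (F2) and (F3) to $\langle x,\omega\rangle$ and change variables:

$$
4\ge\mathbb E_pe^{\langle x,\omega\rangle/2}
=2^{-d}\int p\Big(\frac{x+z}2\Big)e^{\langle x+z,\omega\rangle/4}\,dx
\ge2^{-d}e^{|z|/4-(V(z)-V_*)/2}.
$$

The last step uses $\mathbb E_pe^{\langle x,\omega\rangle/4}\ge1$. Thus $V(z)-V_*\ge|z|/2-2(d+2)\log2\ge|z|/2-5d$. By (F4),

$$
V(z)-V(0)\ge|z|/2-6d\qquad\text{for all }z. \tag{16}
$$

Now let $\mathbb E$ denote expectation over the posterior of $z$ given $Y$. In its normalizing integral $\int e^{-V(z)-|z-Y|^2/(2t^2)}dz$, substitute $(1-a)z$ for $z$, where $0<a<1$. Since $V((1-a)z)\le(1-a)V(z)+aV(0)$,

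$$
1\ge(1-a)^d\,\mathbb E\exp\Big(a\big(V(z)-V(0)\big)+\frac{2a\langle z-Y,z\rangle-a^2|z|^2}{2t^2}\Big).
$$

Take logarithms, apply Jensen's inequality, divide by $a$, and let $a\to0$. This gives

$$
\mathbb E\langle Y-z,z\rangle\ge t^2\big(\mathbb EV(z)-V(0)-d\big).
$$

By Jensen's inequality again, the left side is at most $\langle Y-D,D\rangle$, and $\mathbb EV(z)\ge V(D)$. Now (16) gives (15). ∎

Put $b=14d$, $\ell(x)=\sqrt{b^2+|x|^2}$, and $\varphi=e^{\ell/8}$. Both functions are convex. By convexity of $\ell$, Lemma 2, and $|D|\ge\ell(D)-b$,

$$
\ell(Y)\ge\ell(D)+\frac{\langle Y-D,D\rangle}{\ell(D)}\ge\ell(D)+t^2\Big(\frac12-\frac b{\ell(D)}\Big).
$$

If $\ell(D)\ge4b$, this gives $\varphi(D)\le e^{-t^2/32}\varphi(Y)$.

If $\ell(D)<4b$, then $\varphi(D)\le e^{7d}$. Also $\ell(D)\ge b$, so $\varphi(Y)\ge e^{-t^2/16}\varphi(D)$.

In both cases,

$$
\varphi(D)-e^{-t^2/32}\varphi(Y)\le\big(1-e^{-3t^2/32}\big)e^{7d}\le6\big(1-e^{-t^2/64}\big)e^{7d}. \tag{17}
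$$

Next, $|\nabla\ell|\le1$ and $\Delta\ell\le d/b$, so

$$
\Delta\varphi\le\Big(\frac1{112}+\frac1{64}\Big)\varphi\le\frac\varphi{32}.
$$

The heat equation then gives $\mathbb E\varphi(x+t\epsilon)\le e^{t^2/64}\varphi(x)$. Combining this with (17),

$$
\mathbb E\,\varphi(D_t(x+t\epsilon))\le e^{-t^2/64}\varphi(x)+\big(1-e^{-t^2/64}\big)\,6e^{7d}.
$$

By Lemma 1, $\limsup_i\mathbb E_{q^i}\varphi\le6e^{7d}$. Finally, $\varphi\ge e$, the function $\log^2$ is concave on $[e,\infty)$, and $|x|\le8\log\varphi(x)$. Therefore

$$
\limsup_i\mathbb E_{q^i}|x|^2\le64(7d+\log6)^2\le5000\,d^2.\qquad\blacksquare
$$

## D Proof of Proposition 5

Let $\Lambda(a)=\log\int p^a$. Then $\Lambda''(a)$ is the variance of $\log p$ under the density proportional to $p^a$. By (F5), $\Lambda''(a)\le d/a^2$. Hence

$$
\int\frac{q^2}p=\exp\big(\Lambda(1+2\lambda)-2\Lambda(1+\lambda)+\Lambda(1)\big)\le e^{d\lambda^2}.
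$$

Let $\xi$ be any affine function with mean zero and variance one under $p$. By Cauchy–Schwarz, (F2) and (F3), $\mathbb E_qe^{|\xi|/4}\le2e^{d\lambda^2/2}$. Concavity of $\log^2$ on $[e,\infty)$, applied to $e^{1+|\xi|/4}$, gives

$$
\mathbb E_q\xi^2\le16\,\mathbb E_q\big(1+|\xi|/4\big)^2\le16\Big(1+\log2+\frac{d\lambda^2}2\Big)^2\le50(1+d\lambda^2)^2.
$$

This holds in every direction, which proves the matrix inequality. ∎
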